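\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{An Order-Optimal Torque Law for Sustained Evasion of Small Moving Obstacles by Uncertain Euler--Lagrange Systems with Generic Inertia}
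\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatiotemporal tube controllers keep an uncertain Euler--Lagrange system away from obstacles of speed $v_o$ by using a torque of order $v_o^2$. We ask how much torque is actually needed when the configuration space is a closed manifold and the system may be started in motion. A nominal inertia is known, and all remaining forces are bounded at speed $v$ by $\bar d(v)=d_0+d_1v+d_2v^2$. We prove that every controller needs a torque of order at least $\bar d(v_o\ell)$, where $\ell=\ln(\ex+v_o^2/\bar d(v_o))$. Against any fixed number of sufficiently small obstacles, a real-time tube with a closed-form saturated control law attains this order. This holds for a $C^2$-open and dense set of inertias on every torus of dimension at least two, and for every two-degree-of-freedom inertia whose free motion has positive topological entropy. For these systems, if only bounded disturbances are present, any torque above the disturbance bound suffices, however fast the obstacles are. With viscous friction the required torque grows like $v_o\ln v_o$. The same law holds for a rigid spacecraft with three distinct moments of inertia and one obstacle of any angular radius below $90^\circ$. For constant inertia, or from rest, a torque of order $v_o^2$ is necessary.
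\end{abstract}

\section{Introduction}
A robot that operates among moving obstacles needs actuators strong enough to dodge them and to overcome the forces that its model leaves out. Safety guarantees therefore come with a \emph{feasibility condition}, an inequality between the torque bound, the model uncertainty and the obstacle speed. This paper asks what the correct inequality is.

Hamilton--Jacobi reachability \cite{HJ} answers the question numerically for a given low-dimensional model, and input-constrained control barrier functions \cite{ICCBF,ELCBF} give sufficient conditions. Spatiotemporal tubes (STTs) \cite{STTReal} handle unknown dynamics by confining the state to a moving ball that avoids the obstacles. The work closest to ours is that of Upadhyay, Das and Jagtap \cite{Source}, who obtain feasibility conditions for real-time tubes and unknown Euler--Lagrange (EL) systems with bounded inputs; see also \cite{VCZ}. In their design the actuators dominate the Coriolis forces and supply the acceleration needed to turn at the obstacle speed $v_o$, so the torque grows like $v_o^2$. Dimensional analysis and classical pursuit games for a point mass \cite{Isaacs} suggest that this growth cannot be avoided.

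The control of chaos points the other way. Small inputs can stabilize unstable free motions \cite{OGY,Kawan} and select their symbolic itinerary \cite{HGO}. Chains of homoclinic geodesics are used to produce energy growth \cite{GL}, and orbits that miss a fixed set have been constructed through games \cite{Dani}. For spacecraft, free motions have been proposed for repointing \cite{Maclean}, as has the flip of a body spinning about its intermediate axis \cite{Trivailo}. We borrow the idea of letting an unstable free motion do the steering. To our knowledge, it has not previously led to a safety guarantee against adversarial moving obstacles, or to matching bounds on the torque.

We show that the quadratic law is exceptional once the inertia is known and the system is in motion. Let $\bar d(v)=d_0+d_1v+d_2v^2$ bound, at speed $v$, the forces that the nominal inertia does not explain. For the systems listed below, the least torque bound that permits evasion forever satisfies
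\begin{equation}\label{eq:law}
\tau^*\asymp\bar d(v_o\ell),\qquad \ell=\ln\Big(\ex+\frac{v_o^2}{\bar d(v_o)}\Big),
\end{equation}
with constants independent of $v_o,d_0,d_1,d_2$. Thus the actuators need only dominate the uncertainty, at a speed that exceeds $v_o$ by a logarithmic factor. Our contributions, all for closed configuration manifolds of dimension at least two, are the following.
\begin{enumerate}
\item We prove the lower bound in \eqref{eq:law} for every inertia and every causal controller, already for one obstacle of any positive radius (Theorem~\ref{thm:main}).
\item We prove the upper bound for any fixed number of sufficiently small obstacles and a $C^2$-open and dense set of smooth inertias, if the configuration space is simply connected or has nonzero first Betti number (Theorem~\ref{thm:generic}). This covers the torus of a revolute arm. With two degrees of freedom it holds for \emph{every} inertia of positive topological entropy (Theorem~\ref{thm:surface}).
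\item We attain the bound with a real-time tube and a closed-form saturated control law (Theorem~\ref{thm:track}). If $d_1=d_2=0$, the threshold for these systems is exactly $\tau^*=d_0$, for every obstacle speed.
\item We prove the same law for every rigid body with three distinct moments of inertia, against one obstacle of any radius below $90^\circ$ (Theorem~\ref{thm:body}).
\item We show that a torque of order $v_o^2$ is necessary for constant inertia, and for every inertia if the system is attacked while at rest.
\end{enumerate}
These results concern the avoidance part of a reach-avoid-stay task. We do not claim that the system can park in a target while the obstacles keep attacking.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
The configuration space $Q$ is a connected compact smooth manifold without boundary, of dimension $n\ge2$. Obstacles are measured in a fixed Riemannian distance $\ds$, such as the joint-space distance on a torus or the rotation angle on $SO(3)$. Its diameter is $D$. Distances between sets are infima, and a curve is identified with its image when convenient.

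An \emph{inertia} is a smooth Riemannian metric $M$ on $Q$. The symbols $\langle\cdot,\cdot\rangle$, $\norm{\cdot}$, $\ds_M$, $\nabla$, $\exp_x$ and its local inverse $\log_x$ refer to $M$. We fix $\mu\ge1$ with $\ds\le\mu\,\ds_M$. The geodesics of $M$ are the free motions. The geodesic flow on the unit tangent bundle is $\phi_s$, and $\dist$ is a Riemannian distance on that bundle. A dot denotes $d/dt$, and a prime on a curve denotes $d/ds$. We fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[3/4,\infty)$. The letter $C$ denotes constants that may change between occurrences, and $a\asymp b$ means $a/C\le b\le Ca$.

\subsection{System Definition}
Given a nominal inertia $M$, we consider the fully actuated EL system
\begin{equation}\label{eq:EL}
\nabla_t\dot x=B(t,x,\dot x)\,\tau+w(t,x,\dot x),\qquad \norm{\tau}\le\bar\tau .
\end{equation}
The linear map $B$ and the vector $w$ are unknown. They are locally bounded, measurable in $t$ and continuous in the state.

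\begin{assumption}\label{ass:B}
$\langle\xi,B\xi\rangle\ge\norm{\xi}^2$ for every tangent vector $\xi$.
\end{assumption}
\begin{assumption}\label{ass:w}
$\norm{w}\le\bar d(\norm{\dot x})$, where $\bar d(v)=d_0+d_1v+d_2v^2$ with known $d_0,d_1,d_2\ge0$.
\end{assumption}

A plant with true inertia $\tilde M$ and physical torque $M\tau$ has the form \eqref{eq:EL} with $B=\tilde M^{-1}M$. Assumption~\ref{ass:B} then says that $\tilde M\preceq M$, which can be arranged by multiplying $M$ by a constant. The coefficient $d_0$ covers gravity and disturbances, $d_1$ covers viscous friction, and $d_2$ covers the difference between the Coriolis accelerations of $\tilde M$ and $M$. Joint-wise torque limits are equivalent to the bound in \eqref{eq:EL} up to constant factors. We will use
\begin{equation}\label{eq:doubling}
\bar d(v)\le\bar d(av)\le a^2\bar d(v)\qquad\text{for }a\ge1.
\end{equation}

\subsection{Problem Formulation}
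\begin{definition}
The unsafe set $\U(t)$ is the union of $N\ge1$ closed $\ds$-balls of radius $R>0$. Their centers are arbitrary Lipschitz paths of $\ds$-speed at most $v_o>0$, and $O(t)$ is the set of centers. The balls may overlap.
\end{definition}

A \emph{causal controller} computes $\tau(t)$ from the history of the state and of the obstacles up to time $t$, in such a way that the torque is measurable and closed-loop solutions can always be continued.

\begin{definition}\label{def:feas}
The bound $\bar\tau$ is \emph{feasible} if, for all initial obstacle positions, there are an initial state and a causal controller such that $x(t)\notin\U(t)$ for all $t\ge0$, for all obstacle motions and all $B,w$ satisfying Assumptions~\ref{ass:B} and~\ref{ass:w}. The infimum of the feasible bounds is $\tau^*\in[0,\infty]$.
\end{definition}

\begin{problem}\label{prob}
Determine $\tau^*$ up to factors independent of $v_o,d_0,d_1,d_2$, and attain this order with a real-time tube and a closed-form control law.
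\end{problem}

\section{Designing Spatiotemporal Tubes}
The tube center will travel at a cruising speed $V$ along a curve that is almost a free motion. In this section we use the rescaled time $s=Vt$, in which the obstacles have speed at most $v_o/V$.

\subsection{Preliminaries of STT Design}
\begin{definition}
An \emph{$\epsilon$-chain} is a map $g:[0,\infty)\to Q$ made of consecutive unit-speed geodesic arcs, each of duration at least $1$ and possibly infinite. At each break time, the final tangent vector of one arc and the initial tangent vector of the next are at distance at most $\epsilon$ in the unit tangent bundle.
\end{definition}

\begin{definition}\label{def:agile}
Let $r>0$. The inertia $M$ is \emph{$(N,r)$-agile} if there is $A\ge1$ with the following property. For every $L\ge1$, some causal rule assigns to any $N$ obstacle centers of speed at most $1/(AL)$ an $\ex^{-L}$-chain $g$ with $\ds(g(s),O(s))\ge r$ for all $s\ge0$.
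\end{definition}

Here causal means that $g(s)$ and its right derivative depend only on the obstacle paths up to time $s$. Agility says that a linear increase of the warning time gives an exponential decrease of the steering effort.

\subsection{STT Center and Radius}
At a break time $s_k$ of a chain $g$, let $g_-$ be the prolongation of the old arc and $g_+$ the new arc. Define the center by
\begin{equation}\label{eq:center}
c(s)=\exp_{g_+(s)}\big(\chi(s-s_k)\log_{g_+(s)}g_-(s)\big),\qquad s\in[s_k,s_k+1),
\end{equation}
and by $c=g$ elsewhere. For a radius $\delta>0$, the STT is
\begin{equation}\label{eq:tube}
\Gamma(t)=\{x\in Q:\ \ds_M(x,c(Vt))\le\delta\}.
\end{equation}

\begin{lemma}\label{lem:splice}
There are $\epsilon_0,C_1>0$, depending only on $M$, such that for every $\epsilon$-chain with $\epsilon\le\epsilon_0$ the center is smooth, depends causally on $g$, and satisfies
\[
\norm{c'}\le2,\qquad\norm{\nabla_sc'}\le C_1\epsilon,\qquad\ds_M(c(s),g(s))\le C_1\epsilon .
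\]
\end{lemma}
\begin{proof}
For small $\epsilon$, the geodesics $g_-$ and $g_+$ stay within half the injectivity radius of each other for one unit of time, so \eqref{eq:center} is defined. The blending intervals are disjoint, and $c$ equals $g_-$ near $s_k$ and $g_+$ near $s_k+1$. This gives smoothness and causality. On a blending interval, $c$ is a smooth function of $s-s_k$ and of the two unit vectors $g_\pm'(s_k)$. When these vectors coincide, $c$ is the unit-speed geodesic $g_+$. The bounds follow from the mean value theorem and compactness.
\end{proof}

\subsection{Escape Networks}
A \emph{loop} is a closed unit-speed geodesic. A \emph{transfer} from a loop $p_i$ to a loop $p_j$ is a unit-speed geodesic $h:\R\to Q$ such that $h'(s)$ approaches the orbit $p_i'(\R)$ exponentially as $s\to-\infty$, and the orbit $p_j'(\R)$ exponentially as $s\to+\infty$.

\begin{definition}\label{def:net}
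An \emph{escape network} for $N$ obstacles, with margins $0<r_0\le r_1<r_2$, consists of finitely many loops $p_i$ and, for $i\ne j$, finite sets $\cH_{ij}$ of transfers from $p_i$ to $p_j$, such that every nonempty set $O$ of at most $N$ points satisfies:
\begin{enumerate}
\item[(a)] $\ds(O,p_j)\ge r_2$ for some $j$;
\item[(b)] if $i\ne j$ and $\ds(O,p_i\cup p_j)\ge r_1$, then $\ds(O,h)\ge r_0$ for some $h\in\cH_{ij}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:net}
An inertia with such a network is $(N,r)$-agile for every $r\in(0,r_0)$.
\end{lemma}
\begin{proof}
There are finitely many transfers. Hence there is $A_1\ge1$ such that, for every $L\ge1$ and $S=A_1L$, the vectors $h'(-S)$ and $h'(S)$ of each transfer are within $\ex^{-L}$ of the orbits of its two loops.

Start on a loop given by (a). Remain on the current loop $p_i$ until the first time $s_*$, if any, at which $\ds(O(s_*),p_i)=r_1$. Apply (a) and then (b) to $O(s_*)$, obtaining $j\ne i$ and $h\in\cH_{ij}$. Continue along $p_i$ for one unit of time, and then for at most one more period, until the tangent vector is within $\ex^{-L}$ of $h'(-S)$. Jump to $h(-S)$, follow $h$ to $h(S)$, and jump to the nearest point of the orbit of $p_j$.

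This maneuver lasts at most $A_2L$, with $A_2$ independent of $L$. Choose $A\ge1$ such that $A_2/A<\min(r_0-r,\,r_2-r_1)$. During the maneuver the chain is at distance at least $r_0$ from $O(s_*)$, and each obstacle moves by at most $A_2/A$. So the chain stays at distance at least $r$ from $O(s)$. At the end we have $\ds(O(s),p_j)>r_1$, and the rule can be repeated. All arcs last at least one unit of time.
\end{proof}

\subsection{Theoretical Guarantee for Generic Inertias}
The published results used in this subsection and the next are stated as (H1)--(H4) in Appendix~\ref{app}.

\begin{theorem}\label{thm:generic}
Suppose that $Q$ is simply connected or has nonzero first Betti number. For every $N$ there is a $C^2$-open and dense set of inertias, each of which is $(N,r)$-agile for some $r>0$.
\end{theorem}
\begin{proof}
By (H3) and Lemma~\ref{lem:net}, it suffices to start from an inertia with a nontrivial basic set $\Lambda$ and to find, arbitrarily close to it, an open set of inertias with escape networks.

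Put $K=2N+1$. By (H1), choose $K$ loops in $\Lambda$ with distinct images. For each $i\ne j$, choose a set $\cH_{ij}$ of $K$ transfers that are distinct orbits in $\Lambda$. By (H2), this finite family continues to all nearby inertias, and the closures of the images move little in the Hausdorff distance. In particular, if the closures of three members have no common point in a compact set $Z$, this remains true after a small perturbation.

\textbf{Step 1: removing triple points.} Let $\gamma_1,\gamma_2,\gamma_3$ be three of the loops and let $Z=Q$, or let them be three members of one $\cH_{ij}$ and let $Z$ be a compact set disjoint from $p_i\cup p_j$. We show that an arbitrarily small perturbation removes their common points in $Z$. The perturbation is a conformal variant of the one that Rademacher \cite{Rad} uses to separate closed geodesics.

Only a compact parameter interval of each transfer comes near $Z$, and for a loop we consider one primitive period. Two different passages of these geodesics through a point have linearly independent velocities. Indeed, the loops have distinct images; the transfers are distinct nonperiodic orbits, none of which is the reverse of another because $p_i$ and $p_j$ have distinct images; and a unit-speed geodesic never retraces itself backwards. It follows that there are finitely many common points in $Z$. Around each such point $q$, choose a convex ball of small radius $4a$ that the three geodesics meet only in finitely many distinct diameters. Take the balls disjoint from one another and, in the second case, from $p_i\cup p_j$.

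Let $\zeta$ be a diameter belonging to $\gamma_1$, with $\zeta(0)=q$. Replace it by a $C^\infty$-close curve $\tilde\zeta$ that equals $\zeta$ for $|s|\ge2a$ and is, for $|s|\le a$, a geodesic missing $q$. This is possible because $n\ge2$. The curvature vector $\mathbf k$ of $\tilde\zeta$ is $C^\infty$-small and is supported in $a\le|s|\le2a$. For $y$ normal to $\tilde\zeta$, set
\[
f\big(\exp_{\tilde\zeta(s)}y\big)=\chi(\norm{y}/a_1)\,\langle\mathbf k(s),y\rangle .
\]
Do this for every diameter of $\gamma_1$ in every ball, and put $f=0$ elsewhere. The width $a_1$ is fixed so small that the supports are disjoint and each misses all other diameters and their replacements. Then $f\to0$ in $C^\infty$ as the replacements approach the original diameters.

Along $\tilde\zeta$ we have $f=0$ and $\grad f=\mathbf k$. For the inertia $\ex^{2f}M$, the covariant acceleration of $\tilde\zeta$, parametrized by arc length, is therefore
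\[
\mathbf k+2\,df(\tilde\zeta')\,\tilde\zeta'-\grad f=0 .
\]
So the modified $\gamma_1$ is a geodesic of the new inertia, and $\gamma_2,\gamma_3$ remain geodesics. By the uniqueness in (H2), these three are the continuations of the original ones. Inside each ball, $\gamma_2$ and $\gamma_3$ meet only at $q$, which the modified $\gamma_1$ misses. Nothing has changed outside the balls. The closure of a transfer adds only $p_i\cup p_j$ to its image, so the three closures have no common point in $Z$.

\textbf{Step 2: building the network.} Apply Step 1 to each triple of loops in turn, with perturbations small enough to preserve what has already been achieved. By compactness there is then $r_2>0$ such that no point is within $2r_2$ of three loops. Put $r_1=r_2/2$ and fix the sets
\[
Z_{ij}=\{q:\ \ds(q,p_i\cup p_j)\ge r_1/2\}.
\]
Next apply Step 1, with $Z=Z_{ij}$, to each triple in each $\cH_{ij}$, moving the loops by less than $r_1/4$ in total.

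Consider any inertia close enough to the resulting one. No point is within $r_2$ of three loops, so $N$ points are within $r_2$ of at most $2N<K$ loops. This proves (a). A point at distance at least $r_1$ from $p_i\cup p_j$ belongs to $Z_{ij}$, and so lies in the closures of at most two members of $\cH_{ij}$. Thus $\max_{h\in\cH_{ij}}\ds(O,h)$ is positive and continuous on the compact set of $N$-tuples $O$ with $\ds(O,p_i\cup p_j)\ge r_1$. It has a lower bound $r_0\in(0,r_1]$ valid for all $i\ne j$, which proves (b).
\end{proof}

\subsection{Theoretical Guarantee for Two Degrees of Freedom}
For $n=2$ no perturbation is needed.

\begin{theorem}\label{thm:surface}
Let $n=2$, and suppose that the geodesic flow of $M$ has positive topological entropy. Then for every $N$ there is $r>0$ such that $M$ is $(N,r)$-agile.
\end{theorem}
\begin{proof}
Take the horseshoe of (H4), with section $\mathcal S$, coding $\iota$, shift $\sigma$ and return time $\rho$. Let $F(z,s)\in Q$ be the base point of $\phi_sz$, and let $\gamma_\omega$ be the arc $F(\iota\omega,s)$, $0\le s\le\rho(\iota\omega)$. Let $\mathbb P$ be the fair-coin measure on $\{0,1\}^{\mathbb Z}$.

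\textbf{Step 1: a small ball meets few arcs.} We claim that there are $C,\alpha>0$ such that
\begin{equation}\label{eq:few}
\mathbb P\{\omega:\ \ds(q,\gamma_\omega)\le\varrho\}\le C\varrho^\alpha\qquad\text{for all }q\in Q,\ \varrho>0 .
\end{equation}
The map $(z,s)\mapsto\phi_sz$ is a local diffeomorphism on $\mathcal S\times\R$, so $dF$ has rank two. Also $\partial_sF\ne0$. Hence, at each point $(\iota\omega^0,s_0)$, the differential $dF$ maps the unstable or the stable direction to a vector independent of $\partial_sF$. We treat the unstable case; the other is symmetric.

On the product of a short unstable curve near $\iota\omega^0$ with a short open interval $I\ni s_0$, the derivative of $F$ in a chart is uniformly close to one invertible matrix. So there are $m_1$ and $b>0$ such that
\[
\ds\big(F(\iota\omega,s),F(\iota\tilde\omega,\tilde s)\big)\ge b\,\dist(\iota\omega,\iota\tilde\omega)
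\]
whenever $s,\tilde s\in I$ and the sequences $\omega,\tilde\omega$ agree with $\omega^0$ at the indices $|k|\le m_1$ and with each other at all $k\le m_1$.

Within this cylinder, condition on $(\omega_k)_{k\le m_1}$. The points $\iota\omega$ whose geodesic comes within $\varrho$ of $q$ at a time in $I$ form a set of diameter at most $2\varrho/b$. By \eqref{eq:holder}, their sequences all agree up to the index $\ln(1/\varrho)/\ln(1/\theta_1)-C$. Their conditional probability is therefore at most $C\varrho^\alpha$, with $\alpha=\ln2/\ln(1/\theta_1)$. Finitely many products of a cylinder and an interval cover $\{0,1\}^{\mathbb Z}\times[0,\max\rho]$, and \eqref{eq:few} follows.

For an integer $m\ge1$, put $\varrho=\theta_2^m$. Call a word of length $2m+1$ \emph{bad for $O$} if it equals $(\omega_{-m},\dots,\omega_m)$ for some $\omega$ with $\ds(O,\gamma_\omega)\le\varrho$. The arc $\gamma_\omega$ depends on $\iota\omega$ in a Lipschitz way. So by \eqref{eq:holder}, every sequence with a bad central word has its arc within $C\varrho$ of $O$. By \eqref{eq:few}, the fraction of bad words is at most $CN\theta_2^{\alpha m}$. Fix $m$ so large that this is at most $1/(\ex(2m+1))$.

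\textbf{Step 2: avoiding bad words online.} We use a potential in the style of \cite{ES,Miller}. Set $\omega_k=0$ for $k<-m$, and choose $\omega_{-m},\omega_{-m+1},\dots$ in order. For each $i\ge0$, a set $O_i$ of at most $N$ points is revealed just before $\omega_{i-m}$ is chosen. For $|i-j|\le m$, let $P_{i,j}$ be the probability that $(\omega_{i-m},\dots,\omega_{i+m})$ is bad for $O_i$ when the symbols up to index $j$ are as chosen and the later ones are fair coins. With $\beta=1+1/(2m)$, put
\[
\Phi_j=\sum_{i\ge0,\ |i-j|\le m}\beta^{\,i+m-j}P_{i,j},\qquad\text{so that }\Phi_{-m-1}=0 .
\]
When $j$ increases by one, the weights of the remaining terms are divided by $\beta$, and one new term enters with weight $\beta^{2m}<\ex$. The average of $\Phi_{j+1}$ over the two values of $\omega_{j+1}$ is thus at most
\[
\frac{2m}{2m+1}\,\Phi_j+\frac1{2m+1}.
\]
Choosing the value that gives the smaller potential keeps $\Phi_j<1$ for all $j$. The term $P_{i,i+m}\in\{0,1\}$ has weight one in $\Phi_{i+m}$, so it vanishes. Hence the word centered at $i$ is not bad for $O_i$.

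\textbf{Step 3: the chain.} Given $L\ge1$, choose an integer $H\ge m$ such that the upper bound in \eqref{eq:holder} at index $H$ is at most $\ex^{-L}$. We can take $H\le A_1L$ with $A_1$ independent of $L$. At the start of stage $k=0,1,\dots$, use Step 2 to choose the symbols not yet chosen up to index $k+H$, revealing the current obstacle centers each time. Complete the sequence by zeros, call it $\omega^{(k)}$, and follow the arc $\gamma_{\sigma^k\omega^{(k)}}$.

This arc ends at $\iota\sigma^{k+1}\omega^{(k)}$ and the next one starts at $\iota\sigma^{k+1}\omega^{(k+1)}$. The two sequences differ at most at index $H$, so we obtain an $\ex^{-L}$-chain. The arc of stage $k$ is at distance more than $\varrho$ from $O_k$. The set $O_k$ was observed no later than the start of that stage, and at most $(H+m+1)\max\rho\le A_2L$ time units before its end. With $A\ge\max(1,2A_2/\varrho)$, the obstacles move by at most $\varrho/2$ in that time. Thus $M$ is $(N,\varrho/2)$-agile.
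\end{proof}

\section{Controller Synthesis}
\subsection{Control Design}
We keep the two-stage saturated structure of \cite{Source} and compare velocities by parallel transport, as in \cite{BM}. The nominal Coriolis forces then act almost equally on the system and on the center, so the actuators do not have to cancel them. Let $\delta_0$ be the smaller of $1/2$ and a quarter of the injectivity radius of $M$. Let $P$ denote parallel transport from $c$ to $x$ along the shortest geodesic.

\textbf{Stage 1.} With $c$ and $c'$ evaluated at $s=Vt$, the reference velocity is
\[
v_r(x,t)=V\,(Pc'+\log_xc).
\]

\textbf{Stage 2.} The normalized velocity error and the torque are
\begin{equation}\label{eq:control}
\varepsilon_v=\frac{\dot x-v_r}{V\delta},\qquad\tau=-\bar\tau\,\frac{\varepsilon_v}{\max(1,\norm{\varepsilon_v})}.
\end{equation}
The law uses neither $B$ nor $w$, and it always satisfies $\norm\tau\le\bar\tau$.

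\subsection{Feasibility Condition}
\begin{theorem}\label{thm:track}
There is $C_0$, depending only on $M$, with the following property. Let $V>0$ and $0<\delta\le\delta_0$, and let $c$ be a smooth curve with $\norm{c'}\le2$ and $\norm{\nabla_sc'}\le\delta$. Suppose that Assumptions~\ref{ass:B} and~\ref{ass:w} hold and that
\begin{equation}\label{eq:feas}
\bar\tau\ge\bar d(3V)+C_0V^2\delta .
\end{equation}
If $\ds_M(x,c)<\delta$ and $\norm{\varepsilon_v}<1$ initially, then under \eqref{eq:control} both inequalities hold for all $t\ge0$. In particular, $x(t)\in\Gamma(t)$.
\end{theorem}
\begin{proof}
Use the time $s$, and put $e_x=\ds_M(x,c)$, $Y=Pc'+\log_xc$ and $y=x'-Y=\delta\varepsilon_v$. Suppose that $s_1$ is the first time at which $e_x=\delta$ or $\norm y=\delta$.

\textbf{Stage 1.} On $[0,s_1]$, the first variation formula gives
\[
(e_x^2)'=-2\langle\log_xc,\ x'-Pc'\rangle=-2e_x^2-2\langle\log_xc,y\rangle\le\delta^2-e_x^2 .
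\]
Thus $\ex^{s}(\delta^2-e_x^2)$ is nondecreasing, and $e_x(s_1)<\delta$. It follows that $\norm{y(s_1)}=\delta$.

\textbf{Stage 2.} On $[0,s_1]$ we have $\norm{x'-Pc'}\le2\delta$, and so $\norm{\dot x}\le3V$. By the chain rule,
\[
\nabla_sY=P\,\nabla_sc'+E(c,c',x,x'),
\]
where $E$ is a smooth function determined by $M$. Applying this identity to $x\equiv c$, for which $Y=c'$, shows that $E$ vanishes when $(x,x')=(c,c')$. By compactness, $\norm E\le C_2\delta$ on $[0,s_1]$, with $C_2$ depending only on $M$. Since $\nabla_sx'=V^{-2}(B\tau+w)$, for almost every $s\le s_1$ with $y\ne0$ we obtain
\[
\frac{d}{ds}\norm y\le V^{-2}\Big(\bar d(3V)-\bar\tau\,\frac{\norm y}{\delta}\Big)+(1+C_2)\delta .
\]
Take $C_0=C_2+2$. By \eqref{eq:feas}, the right side is negative on an interval ending at $s_1$. This contradicts $\norm y<\delta=\norm{y(s_1)}$ before $s_1$. The state therefore stays in a compact set, and every solution continues for all time.
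\end{proof}

\subsection{Optimality of the Feasibility Condition}
A weakly actuated system is predictable for some time, and an obstacle can aim at its predicted position, as in extremal aiming \cite{KS}. Predictability is measured by
\[
\cJ(a)=\max\{\norm{d(\exp_x)_\xi}:\ x\in Q,\ \norm\xi\le a\}.
\]
Fix $\nu>0$ such that all sectional curvatures lie in $[-\nu^2,\nu^2]$. A Jacobi field $\eta$ along a geodesic of speed at most $a$ satisfies $\norm{\eta''}\le\nu^2a^2\norm\eta$. Integrating from $\eta(0)=0$ gives
\begin{equation}\label{eq:jacobi}
\cJ(a)\le\frac{\sinh\nu a}{\nu a}\le\ex^{\nu a}.
\end{equation}
If $M$ has constant nonnegative curvature, the explicit Jacobi fields give $\cJ\equiv1$.

\begin{lemma}\label{lem:hit}
Put $T=2D/v_o$. Suppose that, whatever the obstacles do, a causally controlled motion satisfies $\norm{\dot x}\le V$ and $\norm{\nabla_t\dot x}\le a$ on $[t_0,t_0+T]$. If
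\[
2\mu V\le v_o\qquad\text{or}\qquad4\mu Da\,\cJ(VT)\le v_o^2,
\]
then one obstacle of any radius $R>0$, starting anywhere, can hit the system at time $t_1=t_0+T$.
\end{lemma}
\begin{proof}
In the first case let $z(t)=x(t)$. In the second let $z(t)=\exp_{x(t)}\big((t_1-t)\dot x(t)\big)$. Varying $t$ in the family of geodesics $u\mapsto\exp_{x(t)}\big((u-t)\dot x(t)\big)$ gives a Jacobi field that vanishes at $u=t$ and has derivative $\nabla_t\dot x$ there. Hence
\[
\dot z=(t_1-t)\,d(\exp_{x})_{(t_1-t)\dot x}\,\nabla_t\dot x,\qquad\norm{\dot z}\le Ta\,\cJ(VT)
\]
almost everywhere. In both cases $z(t)$ is determined by the current state, has $\ds$-speed at most $v_o/2$, and satisfies $z(t_1)=x(t_1)$.

Divide $[t_0,t_1]$ into equal steps of length $\Delta\le2R/v_o$. During each step, the obstacle moves at speed $v_o$ along a shortest path toward the value of $z$ at the start of that step, and stops if it arrives. Its path on each step is fixed in advance, so the play against a causal controller is defined by induction. The distances $a_i$ from the obstacle center to $z$ at the sampling times satisfy
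\[
a_0\le D,\qquad a_{i+1}\le\max(a_i-v_o\Delta/2,\ v_o\Delta/2).
\]
Since $v_oT/2=D$, the final distance is at most $v_o\Delta/2\le R$.
\end{proof}

We can now state the main result, which solves Problem~\ref{prob} for agile inertias. When $\bar d\not\equiv0$, let $\ell\ge1$ be as in \eqref{eq:law}.

\begin{theorem}\label{thm:main}
The following statements hold with constants $\kappa,C>0$ that are independent of $v_o,d_0,d_1,d_2$.
\begin{enumerate}
\item[(i)] For every inertia, every $N\ge1$, every $R>0$ and $\bar d\not\equiv0$, we have $\tau^*\ge\kappa\,\bar d(v_o\ell)$.
\item[(ii)] If $M$ is $(N,r)$-agile, $R<r$ and $\bar d\not\equiv0$, then $\tau^*\le C\,\bar d(v_o\ell)$. This bound is attained by the tube \eqref{eq:tube} and the control law \eqref{eq:control}.
\item[(iii)] If $M$ is $(N,r)$-agile, $R<r$ and $d_1=d_2=0$, then $\tau^*=d_0$ for every $v_o$.
\item[(iv)] For every inertia and every $N$, we have $\tau^*\le C(\bar d(v_o)+v_o^2)$ if $R$ is small enough, depending only on $(Q,\ds)$ and $N$. If $M$ has constant nonnegative curvature, then also $\tau^*\ge\kappa(\bar d(v_o)+v_o^2)$.
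\end{enumerate}
\end{theorem}
\begin{proof}
In all the lower bounds we take $B$ to be the identity.

(i) Put
\[
\theta=\min\Big(\frac1{4\mu},\frac1{4\nu D}\Big),\qquad\kappa=\min\Big(\frac{\theta^2}8,\frac1{144\mu D}\Big),\qquad V=\theta v_o\ell .
\]
It suffices to show that $\bar\tau=\kappa\bar d(v_o\ell)$ is not feasible. Let $w$ be directed against $\dot x$, with a magnitude that is $0$ at speeds up to $V/2$, is $2\bar\tau$ at speeds from $V$ on, and is linear in between. This satisfies Assumption~\ref{ass:w}, because \eqref{eq:doubling} gives $\bar d(V/2)\ge\theta^2\bar d(v_o\ell)/4\ge2\bar\tau$. Whenever the speed exceeds $V$, it decreases at rate at least $\bar\tau$. So from time $t_0=\norm{\dot x(0)}/\bar\tau$ on, we have $\norm{\dot x}\le V$ and $\norm{\nabla_t\dot x}\le3\bar\tau$.

\textbf{Case 1:} $\bar d(v_o)\ge v_o^2$. Then $\ell<2$ and $2\mu V\le v_o$, so Lemma~\ref{lem:hit} gives a collision.

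\textbf{Case 2:} $\bar d(v_o)<v_o^2$. Then $\ex^\ell\le4v_o^2/\bar d(v_o)$ and $\nu VT\le\ell/2$. Using \eqref{eq:doubling}, \eqref{eq:jacobi} and $\ell^2\ex^{-\ell/2}<3$, we get
\[
12\mu D\bar\tau\,\cJ(VT)\le12\mu D\kappa\,\ell^2\bar d(v_o)\,\ex^{\ell/2}\le48\mu D\kappa\,\ell^2\ex^{-\ell/2}v_o^2\le v_o^2 .
\]
Lemma~\ref{lem:hit} again gives a collision.

(ii) Fix $L_0\ge2$ with $\ex^{-L_0}\le\epsilon_0$, $C_1\ex^{-L_0}\le\delta_0$ and $2\mu C_1\ex^{-L_0}<r-R$. For $L\ge L_0$, put $V=ALv_o$ and $\delta=C_1\ex^{-L}$. In rescaled time the obstacles have speed at most $1/(AL)$. Definition~\ref{def:agile} and Lemma~\ref{lem:splice} therefore give a causal center that satisfies the hypotheses of Theorem~\ref{thm:track}. Every point of $\Gamma(t)$ is within $\ds$-distance $2\mu\delta<r-R$ of $g(Vt)$, so $\Gamma(t)\cap\U(t)=\emptyset$. Starting from $x=c(0)$ and $\dot x=Vc'(0)$, we conclude that $\bar\tau$ is feasible whenever
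\begin{equation}\label{eq:explicit}
\bar\tau\ge\bar d(3ALv_o)+C_0C_1A^2\,v_o^2\,L^2\ex^{-L}\qquad\text{for some }L\ge L_0 .
\end{equation}
Take $L=L_0\ell$. By \eqref{eq:doubling}, the first term is at most $9A^2L_0^2\,\bar d(v_o\ell)$. For the second,
\[
v_o^2L^2\ex^{-L}\le L_0^2v_o^2\,\ell^2\ex^{-2\ell}\le L_0^2v_o^2\,\ex^{-\ell}\le L_0^2\,\bar d(v_o)\le L_0^2\,\bar d(v_o\ell).
\]

(iii) Letting $L\to\infty$ in \eqref{eq:explicit} gives $\tau^*\le d_0$. If $\bar\tau<d_0$, take $V=v_o/(2\mu)$ and $w=-d_0\dot x/\max(\norm{\dot x},V)$. After time $\norm{\dot x(0)}/(d_0-\bar\tau)$ the speed is at most $V$, and Lemma~\ref{lem:hit} gives a collision.

(iv) Choose $N+1$ points in a small two-dimensional coordinate disc. Join each pair by $N+1$ circular arcs that meet only at their endpoints. Let $r_2$ be less than half the least distance between the points, and let $r_1=r_2/2$. Counting and compactness give (a) and (b) of Definition~\ref{def:net} for some $r_0\in(0,r_1]$, with points in place of loops and arcs in place of transfers.

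Let $R<r<r_0$, and fix $\delta\le\delta_0$ with $\mu\delta<r-R$. Parametrize each arc over an interval of length $S$, constant near both ends, so slowly that $\norm{c'}\le2$ and $\norm{\nabla_sc'}\le\delta$. The switching rule of Lemma~\ref{lem:net}, now without jumps or waiting, keeps this center at distance at least $r$ from the obstacle centers if $Sv_o/V<\min(r_0-r,\,r_2-r_1)$. So $V$ can be a constant multiple of $v_o$, and \eqref{eq:feas} gives the upper bound.

For the lower bound, take $w=0$. Since $\cJ\equiv1$, Lemma~\ref{lem:hit} gives $\tau^*\ge v_o^2/(4\mu D)$. Combine this with (i).
\end{proof}

\begin{remark}[The running start]\label{rem:start}
The freedom to start in motion is essential. If $\dot x(0)=0$, $w=0$ and $B$ is the identity, then Lemma~\ref{lem:hit} applies on $[0,T]$ with $a=\bar\tau$ and $V=\bar\tau T$, so that $VT=4D^2\bar\tau/v_o^2$. For every inertia, a collision follows once $\bar\tau/v_o^2$ is below a positive constant.

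On the other hand, the torque \eqref{eq:explicit} suffices to prepare the running start during a long enough obstacle-free period, if the positions at which the obstacles will appear are known. Move the center slowly to a point on the backward prolongation of its first arc, and accelerate along that geodesic with $\norm{\nabla_sc'}\le\delta$. Theorem~\ref{thm:track} applies throughout.
\end{remark}

\section{Case Studies}
\subsection{Rotating Spacecraft}
Let $Q=SO(3)$, let $\ds$ be the rotation angle, and let $M$ be given by the body inertia matrix $J=\mathrm{diag}(I_1,I_2,I_3)$. The free motion is integrable, but it has an explicit escape network for one large obstacle.

\begin{theorem}\label{thm:body}
If $I_1>I_2>I_3$, the rigid body is $(1,r)$-agile for every $r<\pi/2$. Hence, against one obstacle of any radius $R<\pi/2$, the law \eqref{eq:law} holds when $\bar d\not\equiv0$, and $\tau^*=d_0$ when $d_1=d_2=0$.
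\end{theorem}
\begin{proof}
Fix a unit vector $\mathbf n$ in space. For an attitude $X$, let $u(X)=X^\top\mathbf n\in S^2$. This map is $1$-Lipschitz from $\ds$ to the spherical distance. Consider the free motions with spatial angular momentum $\sqrt{I_2}\,\mathbf n$. Their body angular velocity is $\Omega=\sqrt{I_2}\,J^{-1}u$, and $u'=u\times\Omega$. Put $a=1-I_2/I_1>0$ and $b=I_2/I_3-1>0$. Such a motion has unit speed exactly when $au_1^2=bu_3^2$. This equation describes two great circles through $\pm\mathbf e_2$, where $\mathbf e_2$ is the intermediate axis.

The sets $p_\pm=\{X:u(X)=\pm\mathbf e_2\}$ are loops, namely the steady spins about that axis. On the two great circles, the equation $u_2'=\sqrt{I_2}\,(1/I_1-1/I_3)u_1u_3$ becomes
\[
u_2'=\pm\lambda(1-u_2^2),\qquad\lambda=\sqrt{ab/I_2},
\]
with one sign for each circle. So $u_2=\pm\tanh\lambda s$ up to a time shift. Both halves of one circle lead from $\mathbf e_2$ to $-\mathbf e_2$, and both halves of the other lead back. Choose one free motion above each of the four half circles. We have
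\[
\ds(X,p_\pm)=\angle\big(u(X),\pm\mathbf e_2\big),
\]
because a rotation through this angle carries one vector to the other. Since $\Omega$ is linear in $u$, the four motions approach the loops exponentially in position and velocity. They are therefore transfers.

Let $o$ be the obstacle center. Its distances to $p_+$ and $p_-$ add up to $\pi$, so (a) holds with $r_2=\pi/2$. Fix $r_1<\pi/2$ and suppose that both distances are at least $r_1$, that is, $|u_2(o)|\le\cos r_1$. The two half circles leading in a given direction have opposite midpoints. Choose the one whose midpoint $\mathbf m$ satisfies $\mathbf m\cdot u(o)\le0$. Its points are $\cos\varphi\,\mathbf e_2+\sin\varphi\,\mathbf m$ with $0<\varphi<\pi$, and their inner products with $u(o)$ are at most $\cos r_1$. Since $u$ is $1$-Lipschitz, (b) holds with $r_0=r_1$. Apply Lemma~\ref{lem:net} and Theorem~\ref{thm:main}.
\end{proof}

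The spacecraft spins about its intermediate axis and triggers a flip when the obstacle approaches. For $J=\mathrm{diag}(1.5,1.2,1.0)$, the inertia used in \cite{Source}, we have $a=b=0.2$. At spin rate $\Omega_0$, a flip then follows $u_2=\pm\tanh(0.2\,\Omega_0t)$. A body with three equal moments has constant positive curvature, so it needs a torque of order $v_o^2$ by Theorem~\ref{thm:main}(iv).

\subsection{Closed Linkages}
On a closed surface of negative Euler characteristic, every geodesic flow has positive topological entropy \cite{Dinaburg}. By Theorems~\ref{thm:surface} and~\ref{thm:main}, a fully actuated linkage with such a configuration space obeys \eqref{eq:law} for \emph{every} inertia, against any fixed number of sufficiently small obstacles. The triple linkage of genus three studied by Hunt and MacKay \cite{HM} is an example.

\section{Comparison}
Table~\ref{tab} evaluates Theorem~\ref{thm:main} for three kinds of uncertainty. Each entry is both a lower and an upper bound.

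\begin{table}[h]
\centering
\caption{The threshold $\tau^*$ for sufficiently small obstacles and a running start.}\label{tab}
\begin{tabular}{lll}
\toprule
Uncertainty & Constant inertia on a torus & Agile inertia\\
\midrule
$\bar d=d_0$ & $\asymp d_0+v_o^2$ & $=d_0$\\
$\bar d=d_0+d_1v$, with $d_1>0$ and $v_o\to\infty$ & $\asymp v_o^2$ & $\asymp d_1v_o\ln v_o$\\
$\bar d=d_2v^2$, with $d_2>0$ & $\asymp(1+d_2)v_o^2$ & $\asymp d_2\ln^2(\ex+1/d_2)\,v_o^2$\\
\bottomrule
\end{tabular}
\end{table}

The feasibility condition of \cite{Source} contains a bound on the full Coriolis and gravity terms and a bound on the reference acceleration. The latter is of order $\bar v^2/r_{\min}$, where $\bar v\ge v_o$ is the reference speed and $r_{\min}$ sets the least tube radius.\footnote{The expression for $\dot v_r$ in \cite{Source} carries a factor $\bar v$ that is missing from the printed bound $a_r$. We include that factor.} Theorem~\ref{thm:main}(iv) and Remark~\ref{rem:start} show that, in our setting, this quadratic order is right for constant inertia and for a start from rest. The first two rows of the table show that, for an agile system in motion, it is too large by an unbounded factor. The last row gives the cost of not knowing the inertia: the coefficient of $v_o^2$ tends to zero with the Coriolis error $d_2$, and is of order one when that error is of order one.

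The controller of \cite{Source} needs no nominal inertia, and it reaches a target under the assumption that the obstacles eventually stay away. Ours needs an escape network or a horseshoe, found offline, and it keeps the system moving.

\section{Conclusion and Future Work}
For agile inertias we have determined, up to constant factors, the torque that an uncertain EL system needs to evade moving obstacles forever from a running start. The threshold is set by the model uncertainty at a speed that exceeds the obstacle speed by a logarithmic factor. Agility with small obstacles is generic on tori and holds for every chaotic inertia with two degrees of freedom. With one large obstacle it holds for every rigid body with three distinct moments of inertia.

The constants and obstacle sizes in Theorems~\ref{thm:generic} and~\ref{thm:surface} are not explicit and may be unfavorable. Genericity refers to all smooth inertias, and it does not settle the finite-parameter family of a particular manipulator. Computing escape networks for such families, and combining them with tasks that visit prescribed targets, are natural next steps.

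\appendix
\section{Results from Hyperbolic Dynamics}\label{app}
A \emph{nontrivial basic set} is a compact, locally maximal, transitive hyperbolic set of the geodesic flow that is not a single closed orbit. Unit tangent bundles of different inertias are identified by rescaling vectors. Statements (H1) and (H2) are standard \cite{FH}.

\begin{enumerate}
\item[(H1)] A nontrivial basic set contains infinitely many closed orbits. For any two of them, it contains infinitely many orbits that converge to the first in backward time and to the second in forward time. The convergence is exponential.

\item[(H2)] Let $\Lambda$ be a nontrivial basic set for $M$. For every inertia sufficiently $C^2$-close to $M$, there is a homeomorphism from $\Lambda$ onto a nontrivial basic set of that inertia which maps oriented orbits to oriented orbits. It tends uniformly to the inclusion as the inertia tends to $M$. The image of an orbit, called its continuation, is the only orbit of the perturbed flow that stays close to it for all times after reparametrization.

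\item[(H3)] If $Q$ is simply connected or has nonzero first Betti number, the inertias with a nontrivial basic set are $C^2$-dense. This is the theorem of Contreras \cite{Contreras}. As explained in \cite[Section~1.2]{CM}, that theorem requires a $C^2$-generic metric on $Q$ to have infinitely many closed geodesics. The requirement holds for simply connected $Q$, and it holds for nonzero first Betti number by \cite[Corollary~B]{CM}.

\item[(H4)] If $n=2$ and the geodesic flow has positive topological entropy, it has a horseshoe \cite{Katok,LY,FH}. That is, there are a smooth disc $\mathcal S$ transverse to the flow, an embedding $\iota:\{0,1\}^{\mathbb Z}\to\mathcal S$, and a smooth return time $\rho\ge1$ near its image, not necessarily the first return time, such that
\[
\phi_{\rho(\iota\omega)}\iota\omega=\iota\sigma\omega,\qquad(\sigma\omega)_k=\omega_{k+1},
\]
and the image of $\iota$ is hyperbolic for the return map. There are constants $0<\theta_1\le\theta_2<1$ with
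\begin{equation}\label{eq:holder}
C^{-1}\theta_1^{\,j}\le\dist(\iota\omega,\iota\tilde\omega)\le C\theta_2^{\,j},\qquad j=\min\{|k|:\omega_k\ne\tilde\omega_k\}.
\end{equation}
For large $m_1$, sequences that agree at all $k\le m_1$ lie on a common local unstable curve, and sequences that agree at all $k\ge-m_1$ lie on a common local stable curve. These curves vary continuously in the $C^1$ topology, and the two families are transverse.
\end{enumerate}

\end{document}
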